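# Largest Input Classes and Limits of Causality for Hybrid Systems with Continuous-time Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid systems whose closed flow and jump sets cover the space are known to have solutions when the input is piecewise continuous and right-continuous, or when the two sets overlap by the full range of the input. We determine how far these hypotheses can be relaxed, assuming a compact input set and flows that can be continued for all time. An input yields complete solutions in all such systems exactly when it is right-continuous. It does so in all systems with a uniform, arbitrarily small overlap exactly when it is *announced*. This one-sided condition on cluster values has a strong and a weak version, one for each solution concept, and it allows discontinuities on a set of positive measure. Our main result is that this gain cannot be realized by a deterministic causal rule. For path-connected input sets, a causal choice of complete solutions from every initial state forces the full overlap, even if one admits only strongly announced inputs whose left limits fail on a well-ordered set. For overlapping systems with locally Lipschitz flows, this lower bound is sharp in two ways. Causal choices exist once the order type of that set is bounded by a countable ordinal. Moreover, by the axiom of choice, a causal rule with one random parameter succeeds with probability one on each strongly announced input.

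## 1 Introduction

When a controller chooses between flowing and jumping on the basis of a noisy measurement, the noise enters the flow set $C$ and the jump set $D$ of the closed loop. Event-triggered control is a typical case [2]. The existence theory for autonomous hybrid inclusions [3] does not cover this situation, and the frameworks in [4–6] place the input on a hybrid time domain.

Heemels, Postoyan, Bernard, Scheres and Sanfelice [1], extending [7], treat inputs that are prescribed as functions of ordinary time. They define two solution concepts, e-solutions and ae-solutions. They show that a measurable input can make both flowing and jumping impossible, although $C$ and $D$ are closed and cover the whole space. Their results offer two remedies:

1. admit only piecewise continuous, right-continuous inputs [1, Proposition 4.1]; or
2. admit all measurable inputs and require *full overlap*: at each state, either all input values permit flow or all permit a jump [1, Proposition 5.4].

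Both are illustrated by the event-driven system [1, Example 3.2]

$$
\begin{cases}\dot x=x & |x+w|\le c,\\ x^+=-w & |x+w|\ge 1,\end{cases}\qquad w(t)\in[-0.2,0.2]. \tag{1}
$$

The first remedy applies for $c\ge1$ and the second for $c\ge1.4$. Applications have likewise relied on piecewise continuous or continuous inputs [2, 8].

We ask how far the two remedies can be improved, under the standing assumption of Section 2. Without overlap, the first extends to right-continuous inputs and no further (Proposition 3.1). With an arbitrarily small uniform overlap, it extends exactly to a much larger class, which we call the announced inputs (Theorem 3.2). We obtain this class for each solution concept.

The solutions that we construct for announced inputs use the future of the input. Our main result is that this is unavoidable. If the input set is path-connected, then no causal choice of complete solutions exists from any state at which full overlap fails (Theorem 4.4). This holds already for e-announced inputs that have left limits outside a well-ordered set of times. Thus, for announced inputs, system (1) has complete solutions as soon as $c>1$, whereas the constant $1.4$ cannot be lowered at all if the solutions are to be chosen causally.

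Two positive results locate this obstruction for overlapping systems with locally Lipschitz flows. It disappears when the order type of the well-ordered set is bounded by any fixed countable ordinal (Proposition 4.2). It also disappears, for all e-announced inputs, if a nonconstructive randomized rule is allowed (Theorem 4.6).

The closest earlier work is [1], and we know of no earlier characterization of these input classes or of causal solvability in its framework. The announcement condition resembles a one-sided form of Kempisty's quasicontinuity [9]. Nonanticipative selections for differential inclusions are studied in [10], and differential equations with pathwise solutions but no adapted ones are constructed in [11]. The lack of a first instant at which to act, and the role of well-ordered sets of times, are familiar from continuous-time games [12, 13]. The shrinking deadlines in our lower bound are modeled on the proof of Kurepa's theorem that the tree of well-ordered sets of rationals has no strictly increasing map into $\mathbb Q$; see [14]. The predictor in our randomized rule is due to Hardin and Taylor [15].

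**Notation:** The Euclidean norm is $|\cdot|$, and $\mathbb B(x,r)$ is the closed ball of radius $r$ around $x$. The distance to the empty set is $\infty$. We write $\mathcal L_W$ for the set of Lebesgue measurable functions $w:\mathbb R_{\ge0}\to W$. Functions that agree almost everywhere are not identified. The symbol $\star$ stands for e or ae. A set of times is *$\star$-negligible* if it is empty ($\star=\mathrm e$) or has measure zero ($\star=\mathrm{ae}$), and "for $\star$-all" means outside such a set. A set of reals is *well-ordered* if it contains no infinite strictly decreasing sequence. Such a set is countable.

## 2 Solution concepts and input classes

### 2.1 Class of systems and preliminaries

Let $X:=\mathbb R^{n_x}\times W$. We consider systems $\mathcal H=(C,F,D,G,W)$ given by

$$
\begin{cases}\dot x\in F(x,w) & (x,w)\in C,\\ x^+\in G(x,w) & (x,w)\in D,\end{cases} \tag{2}
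$$

where $C,D\subseteq X$. Complements and open sets are taken relative to $X$.

**Standing Assumption.** The set $W\subset\mathbb R^{n_w}$ is nonempty and compact, $C$ and $D$ are closed, $G$ has nonempty values on $D$, and $F$ is locally bounded. For all $w\in\mathcal L_W$, $s\ge0$ and $x\in\mathbb R^{n_x}$, the unconstrained problem

$$
\dot z\in F(z,w(t)),\qquad z(s)=x \tag{3}
$$

has a locally absolutely continuous solution on $[s,\infty)$.

We call $\mathcal H$ *covering* if $C\cup D=X$, and *overlapping* if $\operatorname{dist}(C^c,D^c)>0$. System (1) is covering for $c\ge1$ and overlapping for $c>1$.

A hybrid arc $\phi$ has a domain $\bigcup_j I^j\times\{j\}$, where $I^0,I^1,\dots$ are finitely or infinitely many consecutive intervals starting at $0$, and each $\phi(\cdot,j)$ is locally absolutely continuous [3]. The intervals may be single points. We use the solution concepts of [1].

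**Definition 1.** A hybrid arc $\phi$ is a *$\star$-solution* for $w\in\mathcal L_W$ if the following hold.

- For each $j$, we have $\dot\phi(t,j)\in F(\phi(t,j),w(t))$ for almost all $t\in I^j$, and $(\phi(t,j),w(t))\in C$ for $\star$-all $t\in\operatorname{int}I^j$.
- If $(t,j),(t,j+1)\in\operatorname{dom}\phi$, then $(\phi(t,j),w(t))\in D$ and $\phi(t,j+1)\in G(\phi(t,j),w(t))$.

It is *complete* if its domain is unbounded, and *$t$-complete* if its domain is unbounded in $t$.

Every e-solution is an ae-solution. As in [1], a solution with infinitely many jumps counts as complete.

### 2.2 Announced inputs

For $w\in\mathcal L_W$ and $t\ge0$, the *right cluster set* $R^\star_w(t)$ consists of all $v\in W$ such that, for every $\varepsilon>0$, the set

$$
\{u\in[t,t+\varepsilon) : |w(u)-v|<\varepsilon\}
$$

is not $\star$-negligible. Thus $w(t)\in R^{\mathrm e}_w(t)$ and $R^{\mathrm{ae}}_w(t)\subseteq R^{\mathrm e}_w(t)$.

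**Lemma 2.1.** The set $R^\star_w(t)$ is nonempty and compact. Let $U\subseteq X$ be open, and let $z$ be continuous on a right neighborhood of $t$.

(i) If $\{z(t)\}\times R_w^\star(t)\subseteq U$, then there is $h>0$ such that $(z(u),w(u))\in U$ for $\star$-all $u\in[t,t+h)$.

(ii) If $\{z(t)\}\times R_w^\star(t)$ meets $U$, then for every $h>0$ the set of $u\in[t,t+h)$ with $(z(u),w(u))\in U$ is not $\star$-negligible.

*Proof.* Closedness of $R^\star_w(t)$ and item (ii) follow from the definition. Let $V\supseteq R^\star_w(t)$ be open in $W$. The compact set $W\setminus V$ is covered by finitely many balls, each of which $w$ visits only on a $\star$-negligible subset of some interval $[t,t+\varepsilon)$. Hence $w(u)\in V$ for $\star$-all $u$ in some interval $[t,t+h)$. This is impossible for $V=\emptyset$, so $R^\star_w(t)\neq\emptyset$. For (i), use compactness to choose $V$ and $r>0$ with $\mathbb B(z(t),r)\times V\subseteq U$. $\square$

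Define the *right oscillation*

$$
o_w^\star(t):=\max\{|v-w(t)| : v\in R^\star_w(t)\}.
$$

The input is right-continuous at $t$ if and only if $o^{\mathrm e}_w(t)=0$.

**Definition 2.** An input $w\in\mathcal L_W$ is *$\star$-announced*, written $w\in\mathcal A^\star$, if for all $t\ge0$, $v\in R^\star_w(t)$ and $\varepsilon>0$ there is $s\in[0,t]$ with

$$
t-s<\varepsilon,\qquad |w(s)-v|<\varepsilon,\qquad o^\star_w(s)<\varepsilon. \tag{4}
$$

In words, each value that is about to occur has just been approximated, at a time when the input was nearly right-continuous. Wherever $w$ is right-continuous, (4) holds with $s=t$. At $t=0$, the condition is equivalent to $o^\star_w(0)=0$. We have $\mathcal A^{\mathrm e}\subseteq\mathcal A^{\mathrm{ae}}$, so the e-version is the stronger one.

## 3 Existence of complete solutions

In this section $W$ and $w$ are fixed, and the system ranges over a class.

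### 3.1 Covering systems

We begin with the limit of the first remedy.

**Proposition 3.1.** Let $w\in\mathcal L_W$. Every covering system has a complete $\star$-solution for $w$ from every initial state if and only if $w$ is right-continuous.

*Proof.* Let $w$ be right-continuous, and suppose that the state is $x$ at time $s$, either initially or just after a jump. Take $z$ as in (3). If $(z,w)$ never enters $D$, flow forever. Otherwise, right-continuity and closedness of $D$ give a first time $T\ge s$ with $(z(T),w(T))\in D$. Flow until $T$ and jump. The flow takes place in $D^c\subseteq C$, so repeating this step gives a complete e-solution.

For the converse, observe that $o_w^{\mathrm{ae}}\equiv0$ implies right-continuity. Indeed, given $t$ and $\varepsilon$, Lemma 2.1(i) then gives $|w-w(t)|\le\varepsilon$ almost everywhere on some interval $(t,t+h)$. For every $u$ in that interval, $w(u)\in R_w^{\mathrm{ae}}(u)\subseteq\mathbb B(w(t),\varepsilon)$.

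If $w$ is not right-continuous, we can therefore fix $t$ with $r:=o^{\mathrm{ae}}_w(t)/2>0$. Consider the scalar covering system with $F\equiv1$, $G\equiv0$ and

$$
C=\{(x,v): x\le t\ \text{ or }\ |v-w(t)|\le r\},\qquad
D=\{(x,v): x\ge t,\ |v-w(t)|\ge r\}.
$$

A solution from $0$ cannot jump during $[0,t]$. It cannot flow beyond $t$, because $|w-w(t)|>r$ on a subset of positive measure of every interval $(t,t+h)$. Hence there is no complete ae-solution from $0$. $\square$

Covering systems satisfy the viability hypothesis of [1, Proposition 4.1(iii)]. The system just constructed therefore shows that this proposition cannot be extended to any input that is not right-continuous.

### 3.2 Overlapping systems

An overlap allows a solution to jump before it is forced to. The next result identifies exactly what this gains.

**Theorem 3.2.** Let $w\in\mathcal L_W$. Every overlapping system has a complete $\star$-solution for $w$ from every initial state if and only if $w\in\mathcal A^\star$.

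*Proof. Sufficiency.* Fix a finite $\eta$ with $0<\eta\le\operatorname{dist}(C^c,D^c)$, and let $U:=X\setminus\overline{C^c}$. We construct a solution all of whose jump times $s$ satisfy

$$
o^\star_w(s)<\eta. \tag{5}
$$

This also holds for $s=0$. Suppose that the state is $x$ at such a time $s$, initially or just after a jump. If $(x,w(s))\in D$, we jump.

Otherwise, every point of $\{x\}\times R^\star_w(s)$ is at distance less than $\eta$ from $D^c$, and so lies in $U$. Take $z$ as in (3) and put

$$
T:=\sup\{t\ge s : (z(u),w(u))\in C\text{ for }\star\text{-all }u\in[s,t)\}.
$$

Lemma 2.1(i) gives $T>s$. If $T=\infty$, we flow forever. If $T<\infty$, the same lemma gives $v\in R^\star_w(T)$ with $(z(T),v)\in\overline{C^c}$. By Definition 2 and continuity of $z$, there is $s'\in(s,T]$ with

$$
|(z(s'),w(s'))-(z(T),v)|<\eta,\qquad o^\star_w(s')<\eta .
$$

The first inequality gives $(z(s'),w(s'))\in D$. We flow until $s'$ and jump, which preserves (5). Repeating the step produces an unbounded flow interval or infinitely many jumps.

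*Necessity.* Suppose that (4) has no solution $s\in[0,t]$ for some $t$, some $v=\bar v\in R^\star_w(t)$ and some $\varepsilon\in(0,1]$. If $t=0$, then $o^\star_w(0)>0$, and we choose $\bar v$ and $\varepsilon$ with $\varepsilon\le|\bar v-w(0)|$. Put $r:=\varepsilon/7$. Define a scalar system by $F\equiv1$, $G\equiv-4$ and

$$
\begin{aligned}
C^c&=\{|x-t|<r,\ |v-\bar v|<r\}\ \cup\ \{x<-3,\ |v-\bar v|>4r\},\\
D&=\{|x-t|\le2r,\ |v-\bar v|\le2r\}\ \cup\ \{x\le-2,\ |v-\bar v|\ge3r\}.
\end{aligned}
$$

Every point of $X$ within distance $r$ of $C^c$ lies in $D$, so the system is overlapping.

Suppose that it has a complete $\star$-solution from $0$. Since $(t,\bar v)\in C^c$, Lemma 2.1(ii) shows that the first flow interval cannot extend beyond $t$. For $t=0$ we use here that $(0,w(0))\in C$, so the violations occur at interior times.

The first jump thus takes place at some $s\le t$. The jump condition gives $t-s\le2r$ and $|w(s)-\bar v|\le2r$. Since (4) fails, $o^\star_w(s)\ge7r$. Hence some $v\in R^\star_w(s)$ satisfies $|v-\bar v|\ge5r$.

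After the jump, $(-4,w(s))\in C\setminus D$ and $(-4,v)\in C^c$. A second jump is not allowed, and Lemma 2.1(ii) excludes any further flow. This contradicts completeness. $\square$

**Remark 3.1.** Beyond right-continuous inputs, one cannot ask that *all* maximal solutions of all overlapping systems be complete. Suppose that $3r:=o^{\mathrm{ae}}_w(t)>0$. Take $F\equiv1$, $G\equiv-3$ and

$$
C^c=\{x<-2,\ |v-w(t)|>2r\},\qquad D^c=\{x<-1,\ |v-w(t)|<r\}.
$$

This system is overlapping. Its solution from $0$ that first jumps at time $t$ cannot be continued after that jump. The jump times therefore have to be chosen with care.

### 3.3 Examples

**Example 3.1.** Let $W=[-0.2,0.2]$, and let $P\subset[1,2]$ be nonempty, compact and nowhere dense. On each bounded component of $\mathbb R_{\ge0}\setminus P$, with right endpoint $b$, put

$$
w(t)=0.2\sin\frac1{b-t}.
$$

Put $w=0.2$ on the unbounded component, and let $w$ be any measurable $W$-valued function on $P$.

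Outside $P$, the input is continuous. Every left neighborhood of a point of $P$ contains an open interval on which $w$ is continuous and takes all values in $W$. Hence $w\in\mathcal A^{\mathrm e}$. The input is discontinuous on all of $P$, which may have positive measure.

By Theorem 3.2, system (1) has a complete e-solution for this input from every initial state whenever $c>1$. The solution is $t$-complete: a jump leads to $|x|\le0.2$ and the next one requires $|x|\ge0.8$, so jumps are at least $\ln4$ apart.

For $P=\{1\}$ and $w(1)=-0.2$, the shifted input $w(1+\cdot)$ is the one that blocks solutions in [1, Example 3.2]. The hypothesis of [1, Proposition 3.3(i)] thus fails for $1<c<1.4$, and complete solutions exist nevertheless.

**Example 3.2.** The input with $w(1)=0.2$ and $w=0$ elsewhere belongs to $\mathcal A^{\mathrm{ae}}\setminus\mathcal A^{\mathrm e}$. The two solution concepts therefore have different largest input classes for overlapping systems, although these classes coincide for covering systems.

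## 4 Causal solutions

The proof of Theorem 3.2 first finds the time $T$ at which flow becomes impossible and then goes back to choose a jump time. We now ask whether the choice can be made as the input unfolds.

**Definition 3.** Let $\mathcal U\subseteq\mathcal L_W$. A *$\star$-solution map on $\mathcal U$ from $\xi$* assigns to each $w\in\mathcal U$ a complete $\star$-solution $\Phi(w)$ with initial state $\xi$.

- It is *causal* if, whenever $w=w'$ on $[0,t]$, the arcs $\Phi(w)$ and $\Phi(w')$ have the same restriction to $[0,t]\times\mathbb N$, including their domains.
- It is *weakly causal* if the same holds with $[0,t)$ in both places.

Causal maps are weakly causal. A weakly causal map may also use the germ of the input to the right of the present time, and in particular its right cluster sets. We impose no measurability or memory restriction on $\Phi$.

Let $N(w)$ be the set of times $t>0$ at which $w$ has no left limit. For a countable ordinal $\alpha$, define

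$$
\mathcal A_\alpha:=\{w\in\mathcal A^{\mathrm e}: N(w)\text{ is well-ordered, of order type at most }\alpha\}.
$$

Let $\mathcal A_{\mathrm{wo}}$ be the union of these classes over all countable ordinals.

We call $t>0$ *abrupt* for $w$ if, for some $\varepsilon>0$, no $s<t$ satisfies (4) with $\star=\mathrm e$ and $v=w(t)$. This property depends only on $w|_{[0,t]}$.

**Lemma 4.1.** Let $w\in\mathcal A^{\mathrm e}$.

(i) The input is right-continuous at $0$ and at all abrupt times. There are at most countably many abrupt times.

(ii) If $t>0$ is not abrupt and $v\in R^{\mathrm e}_w(t)$, then there are $s_k<t$ with $s_k\to t$, $w(s_k)\to v$ and $o^{\mathrm e}_w(s_k)\to0$.

(iii) If $w$ is not right-continuous at $t$, then $t\in N(w)$.

*Proof.* If $t=0$ or $t$ is abrupt, then for $v=w(t)$ and small $\varepsilon$, only $s=t$ can satisfy (4). Hence $o^{\mathrm e}_w(t)=0$. It follows that the points $(t,w(t))$ for which $t$ is abrupt with $\varepsilon=1/k$ are mutually at distance at least $1/k$. There are countably many of them for each $k$, which proves (i).

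If $w$ is right-continuous at $t$, then $R^{\mathrm e}_w(t)=\{w(t)\}$, and (ii) restates that $t$ is not abrupt. Otherwise, $s=t$ violates (4) for small $\varepsilon$, and (ii) follows from Definition 2. In the latter case $R^{\mathrm e}_w(t)$ has at least two points, so (i) and (ii) imply (iii). $\square$

In particular, $\mathcal A_0$ is the class of right-continuous inputs with left limits. It contains the inputs of [1, Section 4].

The positive results of this section use the next assumption. The lower bound does not.

**Assumption 4.1.** $F=\{f\}$, where $f$ is continuous, and locally Lipschitz in $x$ uniformly over $W$.

Under this assumption, (3) has a unique solution $z_w$ for given $(s,x)$. All our causal rules have the following form. Fix a selection $g$ of $G$ on $D$. At a pair $(s,x)$, reached initially or just after a jump, the rule specifies a set of *trigger times* $t\ge s$. Whether $t$ is a trigger time depends only on $(s,x)$ and $w|_{[0,t]}$. The state follows $z_w$ until the least trigger time and then jumps by $g$. If there is no trigger time, it flows forever.

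Suppose that, for all inputs in a class, every nonempty trigger set encountered has a least element and the resulting arc is an e-solution. Then the arc is complete, and induction on the number of jumps shows that the rule is a causal solution map on that class.

For an overlapping system, fix a finite $\eta$ with $0<\eta\le\operatorname{dist}(C^c,D^c)$, and put

$$
\rho(x,v):=\min\{\eta,\operatorname{dist}((x,v),C^c)\},\qquad p_w(t):=\rho(z_w(t),w(t)).
$$

The function $\rho$ is $1$-Lipschitz, and

$$
\{\rho>0\}\subseteq C,\qquad\{\rho<\eta\}\subseteq D. \tag{6}
$$

### 4.1 Inputs of bounded order type

A fixed threshold on $p_w$ may fail because there need not be a first time at which it is reached. We repair this by lowering the threshold at every time in $N(w)$.

**Proposition 4.2.** Let $\mathcal H$ be overlapping and satisfy Assumption 4.1. For every countable ordinal $\alpha$ and every $\xi$, there is a causal e-solution map on $\mathcal A_\alpha$ from $\xi$.

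*Proof.* Choose distinct integers $k(\beta)\ge2$ for the ordinals $\beta\le\alpha$, and put

$$
\ell_\beta:=\eta\sum_{\beta\le\beta'\le\alpha}2^{-k(\beta')}.
$$

These numbers lie in $(0,\eta)$ and decrease strictly with $\beta$. For $w\in\mathcal A_\alpha$, let $\ell_w(t):=\ell_\beta$, where $\beta$ is the order type of $N(w)\cap[0,t]$.

The value $\ell_w(t)$ depends only on $w|_{[0,t]}$. Since $N(w)$ is well-ordered, $\ell_w$ is constant on some interval $[t,t+h)$ for each $t$. If $t\in N(w)$ and $N(w)\cap[0,t)$ has order type $\beta$, then

$$
\inf_{u<t}\ell_w(u)\ge\ell_\beta>\ell_{\beta+1}=\ell_w(t). \tag{7}
$$

The trigger times are the times $t\ge s$ with $p_w(t)\le\ell_w(t)$. We show inductively that $w$ is right-continuous at each jump time, as it is at $0$. Suppose that it is right-continuous at $s$ and that trigger times exist. Let $T$ be their infimum.

Assume that $w$ is not right-continuous at $T$. Then $T>s$. By Lemma 4.1, $T\in N(w)$, and each $v\in R^{\mathrm e}_w(T)$ is a limit of values $w(s_k)$ with $s_k<T$ and $s_k\to T$. Since $p_w>\ell_w$ on $[s,T)$, (7) gives

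$$
\rho(z_w(T),v)>\ell_w(T)\qquad\text{for all }v\in R^{\mathrm e}_w(T).
$$

By Lemma 2.1(i), some interval $[T,T+h)$ contains no trigger time. This contradicts the definition of $T$.

Thus $w$ is right-continuous at $T$, and consequently $T$ is itself a trigger time. By (6), both the flow before $T$ and the jump at $T$ are admissible. If there is no trigger time, (6) permits flow forever. $\square$

### 4.2 A lower bound on the overlap

The rule above depends on $\alpha$. We now show that no rule of any kind handles all $\alpha$ at once. The proof reduces to a scalar stopping problem, in which a signal must be stopped before it becomes large but cannot be stopped while it is zero.

Let $\mathcal Y$ denote the class $\mathcal A_{\mathrm{wo}}$ for the input set $[0,1]$.

**Lemma 4.3.** Let $\tau>0$ and $\theta\in(0,1)$. No map $J:\mathcal Y\to[0,\infty]$ has all of the following properties.

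- **(J1)** If $y=y'$ on $[0,t)$, then $\min\{J(y),t\}=\min\{J(y'),t\}$.
- **(J2)** If $J(y)<\tau$, then $y(J(y))\ne0$.
- **(J3)** $y\le\theta$ almost everywhere on $[0,\min\{J(y),\tau\})$.

*Proof.* Suppose that $J$ exists. A *position* is a triple $(y,t,d)$ with

$$
y\in\mathcal Y,\qquad 0\le t<d\le\tau,\qquad y=0\text{ on }[t,\infty),\qquad J(y)\ge\tau.
$$

A *continuation* of this position is a pair $(y',s)$ such that

$$
y'\in\mathcal Y,\qquad y'=y\text{ on }[0,t),\qquad t\le s<\min\{d,J(y')\},
$$

and $y'$ is right-continuous at $s$. The *value* of the position is the supremum of $y'(s)$ over all its continuations. The pair $(y,t)$ is a continuation. By (J3) and right-continuity at $s$, the value lies in $[0,\theta]$.

*Step 1: a sequence of nearly optimal continuations.* By (J2), $(y_0,t_0,d_0):=(0,0,\tau)$ is a position. Given a position $(y_n,t_n,d_n)$ with value $\Lambda_n$, choose a continuation $(y'_n,s_n)$ with

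$$
\Lambda_n-2^{-n}<y_n'(s_n)\le\Lambda_n. \tag{8}
$$

Then choose

$$
s_n<u_n<t_{n+1}<d_{n+1}<\min\{d_n,J(y'_n)\}.
$$

Let $y_{n+1}$ equal $y'_n$ on $[0,u_n)$ and $0$ on $[u_n,\infty)$.

At times before $u_n$, the function $y_{n+1}$ inherits the condition of Definition 2 from $y'_n$. At all other times it is right-continuous. Also, $N(y_{n+1})\subseteq N(y_n')$. Hence $y_{n+1}\in\mathcal Y$. Property (J1) gives $J(y_{n+1})\ge u_n$, and (J2) then gives $J(y_{n+1})\ge\tau$. So $(y_{n+1},t_{n+1},d_{n+1})$ is a position.

We have $y_{n+1}=y_n$ on $[0,t_n)$, and every continuation of position $n+1$ is a continuation of position $n$. Therefore $\Lambda_n$ is nonincreasing and has a limit $\Lambda_\infty$. The times $t_n$ increase to a limit $t_\infty$, and

$$
t_\infty\le d_{n+1}<d_n\qquad\text{for all }n.
$$

*Step 2: a diagonal input.* Choose $r_n\in(t_\infty,d_n)$ decreasing strictly to $t_\infty$. Define $y$ by

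$$
y=y_n\text{ on }[0,t_n),\qquad y(t_\infty)=0,\qquad y(r_n)=\Lambda_n+2^{-n}(1-\theta).
$$

Interpolate affinely between consecutive times $r_n$, and keep $y$ constant after $r_0$. This function is measurable and takes values in $[0,1]$.

We check that $y\in\mathcal Y$. Before $t_\infty$, the condition of Definition 2 is inherited from the functions $y_n$. After $t_\infty$, the function $y$ is continuous. At $t_\infty$ we have

$$
R^{\mathrm e}_y(t_\infty)=\{0,\Lambda_\infty\}.
$$

The times $u_n$ and $s_n$ tend to $t_\infty$ from the left, and $y$ is right-continuous at each of them. Moreover, $y(u_n)=0$, and $y(s_n)\to\Lambda_\infty$ by (8). Thus (4) can be met for both cluster values.

Finally, $N(y)\subseteq[0,t_\infty]$, and each set $N(y)\cap[0,t_n)$ is well-ordered. Hence $N(y)$ is well-ordered.

*Step 3: the contradiction.* By (J1), $J(y)\ge t_n$ for all $n$. Since $t_\infty<\tau$ and $y(t_\infty)=0$, property (J2) gives $J(y)>t_\infty$. Choose $n$ with $r_n<J(y)$. Then $(y,r_n)$ is a continuation of position $n$, but $y(r_n)>\Lambda_n$. $\square$

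**Theorem 4.4.** Let $W$ be path-connected. Suppose that

$$
(\xi,v_0)\notin D\quad\text{and}\quad(\xi,v_1)\notin C\qquad\text{for some }v_0,v_1\in W. \tag{9}
$$

Then there is no weakly causal ae-solution map on $\mathcal A_{\mathrm{wo}}$ from $\xi$. In particular, there is no causal e-solution map on this class from $\xi$.

*Proof.* Let $\gamma:[0,1]\to W$ be a continuous path from $v_0$ to $v_1$. For $y\in\mathcal Y$, compactness gives $R^{\mathrm e}_{\gamma\circ y}(t)=\gamma(R^{\mathrm e}_y(t))$. Uniform continuity of $\gamma$ then shows that $\gamma\circ y$ is e-announced. Since $N(\gamma\circ y)\subseteq N(y)$, we obtain $\gamma\circ y\in\mathcal A_{\mathrm{wo}}$.

As $C$ and $D$ are closed, there are $r>0$ and $\theta\in(0,1)$ with

$$
\mathbb B(\xi,r)\times\{v_0\}\subseteq D^c,\qquad
\mathbb B(\xi,r)\times\gamma([\theta,1])\subseteq C^c. \tag{10}
$$

Since $F$ is bounded on $\mathbb B(\xi,r)\times W$, there is $\tau>0$, independent of the input, such that no flow from $\xi$ leaves $\mathbb B(\xi,r)$ before time $\tau$.

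Suppose that $\Phi$ is a weakly causal ae-solution map. Let $J(y)$ be the first jump time of $\Phi(\gamma\circ y)$, or $\infty$ if there is none. By completeness, this solution flows on $[0,J(y))$. Weak causality gives (J1). The first inclusion in (10) gives (J2), and the second gives (J3). This contradicts Lemma 4.3. $\square$

Causal solvability on $\mathcal A_{\mathrm{wo}}$ is therefore as demanding as causal solvability for all measurable inputs.

**Corollary 4.5.** Let $W$ be path-connected and let Assumption 4.1 hold. The following are equivalent.

(a) From every initial state, there is a weakly causal ae-solution map on $\mathcal A_{\mathrm{wo}}$.

(b) The overlap is full: for every $\xi$, either $\{\xi\}\times W\subseteq C$ or $\{\xi\}\times W\subseteq D$.

(c) From every initial state, there is a causal e-solution map on $\mathcal L_W$.

*Proof.* Theorem 4.4 gives (a)$\Rightarrow$(b), and (c)$\Rightarrow$(a) is immediate. Assume (b), and let $K:=\{x:\{x\}\times W\subseteq D\}$. Take as trigger times the times $t\ge s$ with $z_w(t)\in K$. Since $K$ is closed, there is a least one whenever there is one. Every input value permits jumps in $K$ and, by (b), flow outside $K$. This proves (c). $\square$

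Since the complement of $K$ is open, (b) says exactly that the hypothesis $\mathbb B(\xi,\delta)\times W\subseteq C$ of [1, Proposition 5.4] holds, for some $\delta>0$, at each $\xi\notin K$. For causal solutions, that hypothesis cannot be weakened even if $\mathcal L_W$ is replaced by $\mathcal A_{\mathrm{wo}}$.

**Example 4.1.** Consider (1) with $1<c<1.4$. Every e-announced input has a $t$-complete e-solution from every initial state, and these solutions can be chosen causally on each class $\mathcal A_\alpha$. However, (9) holds whenever $c-0.2<|\xi|<1.2$. From these states, no weakly causal choice exists on the union of the classes $\mathcal A_\alpha$. For $c\ge1.4$, a causal choice exists on all of $\mathcal L_W$.

### 4.3 Randomized rules

The input constructed in Lemma 4.3 is tailored to the rule. The next result shows that it has to be.

**Theorem 4.6.** Let $\mathcal H$ be overlapping and satisfy Assumption 4.1, and fix $\xi$. There are sets $\mathcal U_\ell\subseteq\mathcal A^{\mathrm e}$, indexed by $\ell\in(0,\eta/2)$, such that:

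(i) each $\mathcal U_\ell$ admits a causal e-solution map from $\xi$;

(ii) each $w\in\mathcal A^{\mathrm e}$ belongs to $\mathcal U_\ell$ for all but countably many $\ell$.

Thus, if $\ell$ is drawn uniformly at time $0$, then each fixed e-announced input is handled causally with probability one. The proof uses the axiom of choice, and we do not claim that the rule is measurable in $w$.

*Proof. Step 1: the predictor of [15].* Fix a well-ordering of $\mathcal A^{\mathrm e}$. For $w\in\mathcal A^{\mathrm e}$, let $\mu_t(w)$ be the least element that agrees with $w$ on $[0,t]$. The map $t\mapsto\mu_t(w)$ is nondecreasing, so its nonempty level sets are intervals, possibly single points. Choosing one time from each gives a well-ordered set of reals. There are thus countably many such intervals.

Let $E(w)$ be the countable set of their endpoints. If $T>0$ is not in $E(w)$, then $\mu_t(w)$ is constant for $t$ near $T$, and this constant prediction agrees with $w$ up to a time beyond $T$.

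*Step 2: the rule.* Fix $\ell$, and consider a pair $(s,x)$. If $\rho(x,w(s))<\eta$, the rule jumps at once.

Otherwise, call a rational $q>s$ *suitable* for $w'\in\mathcal A^{\mathrm e}$ if

$$
\mu_q(w')=w',\qquad p_{w'}>\ell\text{ on }[s,q),\qquad p_{w'}(q)<\eta,\qquad
\limsup_{u\uparrow q}|w'(u)-w'(q)|\le\eta/2. \tag{11}
$$

If suitable times exist, let $\sigma(w')$ be the first one in a fixed enumeration of $\mathbb Q$. A time $t>s$ is a trigger time for $w$ if

- **(A)** $\sigma(\mu_t(w))$ is defined and equals $t$; or
- **(B)** $t$ is abrupt for $w$ and $p_w(t)\le\ell$.

For given $\ell$ and $(s,x)$, both conditions depend only on $w|_{[0,t]}$.

*Step 3: the exceptional parameters.* Fix $w$. Whatever $\ell$ is, every jump time of the rule is rational or abrupt. The state after a jump is determined by the finite list of jump times so far. By Lemma 4.1(i), the pairs $(s,x)$ that the rule can reach, for all $\ell$ together, therefore form a countable set.

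Let $B(w)$ be the set of numbers

$$
\liminf_{u\uparrow t}p_w(u),
$$

where $p_w$ is computed from one of these pairs $(s,x)$, and $t\in E(w)$ satisfies $t>s$. This set is countable. Put $\mathcal U_\ell:=\{w\in\mathcal A^{\mathrm e}:\ell\notin B(w)\}$. Then (ii) holds.

*Step 4: the rule succeeds on $\mathcal U_\ell$.* Let $w\in\mathcal U_\ell$. We show inductively that the rule is well defined and admissible, and that $o^{\mathrm e}_w(s)\le\eta/2$ at each pair $(s,x)$ that it reaches. This bound holds at $s=0$. An immediate jump is admissible by (6) and preserves the bound.

Suppose then that $\rho(x,w(s))=\eta$, and put

$$
T:=\inf\{t\ge s:p_w(t)\le\ell\}.
$$

We have $\rho(x,v)\ge\eta/2>\ell$ for all $v\in R^{\mathrm e}_w(s)$, so $T>s$ by Lemma 2.1(i). Flow on $[s,T)$ is admissible, and no trigger of type (B) precedes $T$.

Let $t$ be a trigger of type (A). Since $\mu_t(w)=w$ on $[0,t]$, (11) gives $t\le T$ and $p_w(t)<\eta$. Together with Lemma 4.1(i) and (ii), it also gives $o^{\mathrm e}_w(t)\le\eta/2$. Distinct triggers of type (A) have distinct predictions $\mu_t(w)$, so these triggers form a well-ordered set. If there is one, the least one is the least trigger time, and the induction step is complete.

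Suppose that there is none. If $T=\infty$, the solution flows forever. If $T$ is finite and abrupt, then $w$ is right-continuous at $T$. Hence $T$ is the least trigger time, and the induction step is again complete.

It remains to exclude the case in which $T$ is finite and not abrupt. By Lemma 2.1(i), there is $v\in R^{\mathrm e}_w(T)$ with $\rho(z_w(T),v)\le\ell$. Take $s_k\to T$ as in Lemma 4.1(ii). Since $p_w>\ell$ on $[s,T)$, we obtain

$$
\lim_{k\to\infty} p_w(s_k)=\liminf_{u\uparrow T}p_w(u)=\ell .
$$

As $\ell\notin B(w)$, it follows that $T\notin E(w)$. Hence there are $w'$ and $h>0$ such that $\mu_t(w)=w'$ for $|t-T|<h$. In particular, $w'=w$ on $[0,T+h)$.

Choose $k$ with

$$
s_k>\max\{s,T-h\},\qquad p_w(s_k)<\eta/2,\qquad o^{\mathrm e}_w(s_k)<\eta/8.
$$

On a short interval $(s_k,s_k+h')\subset(s_k,T)$, both $w$ and $z_w$ stay within $\eta/8$ of their values at $s_k$. Every rational in this interval is suitable for $w'$. Thus $q:=\sigma(w')$ is defined.

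Since $p_{w'}=p_w$ on $[s,T+h)$, the second condition in (11) gives $q\le T$. Consequently, $\mu_q(w)=\mu_q(w')=w'$. So $q$ is a trigger of type (A), contrary to our supposition. This proves (i). $\square$

## 5 Conclusions

Under the standing assumption, we identified the largest classes of inputs for which all covering systems, and all overlapping systems, have complete solutions from every initial state. They are the right-continuous inputs and the announced inputs, respectively. For path-connected input sets, a deterministic causal choice of solutions on the announced inputs requires the full overlap used in [1]. For overlapping systems with locally Lipschitz flows and e-announced inputs, a countable bound on the order type of the times without a left limit removes this obstruction, and so does randomization. Whether the randomized rule can be made constructive remains open.
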